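# Model-Free Feature Screening in Sublinear Time via a Precomputed Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free screening of $p$ features by Chatterjee's rank correlation when the predictor matrix may be indexed before the response is seen. We show that an index built in expected time $p^{1+o(1)}$ gives sure screening in expected time $p^{1-\theta+o(1)}$ per response, where $\theta\in(0,1)$ is a fixed lower bound on the correlation of the active features. We assume $n\gg\log^2p$ i.i.d. rows, a nondegenerate response, and $p^{o(1)}$ features that depend on it. The unknown conditional distribution of the response given each active feature must also have oscillation $\Lambda=o(\log p)$.

Among bucket indexes, the standard model of data-independent hashing, the exponent $1-\theta$ is optimal and the threshold $\log p$ is sharp. At $\Lambda=c\log p$, a bucket index of size $p^{1+o(1)}$ saves no power of $p$. For any fixed larger polynomial size, the optimal exponent is $1-(1+o(1))\log(1+\sqrt\theta)/\log c$ as $c\to\infty$. For arbitrary algorithms that must tolerate weakly dependent inactive features, the randomized Orthogonal Vectors Conjecture implies that no fixed polynomial preprocessing time saves a fixed power of $p$ for all $c$.

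**Keywords:** Sure independence screening; Chatterjee's rank correlation; Sublinear algorithms; Computational lower bounds

## 1 Introduction

Feature screening shortens a very long list of predictors by scoring each one against the response. Fan and Lv (2008) introduced it for linear models, together with the sure screening property. Later methods removed the need for a regression model (Zhu et al., 2011; Li et al., 2012). Recent ones use the rank correlation of Chatterjee (2021), which is sensitive to nonmonotone and oscillating relationships (Chen et al., 2026; Ouyang et al., 2026).

Ouyang et al. (2026) asked how cheap model-free screening can be made. Following a bandit method for inner product search (Liu et al., 2019), their BanditCR-SIS eliminates features on growing subsamples and costs $O(\sqrt n\,p\log n+n\log n)$. No subsampling rule can remove the factor $p$, because an unread column may be the active one. In many studies, however, one predictor matrix is screened against response after response, as when a genotype panel is reused for new phenotypes. It is then reasonable to index the matrix once and ask whether each response must still visit every feature.

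For linear correlation, near neighbor search answers this question (Andoni et al., 2017). Those methods represent a feature by one vector. Under an unknown link, a feature stands for a whole space of its functions, and the index must be built without knowing which function will matter. The usual reduction from subspaces to vectors (Basri et al., 2011) dilutes the signal as the dimension of that space grows.

In this paper we determine what the unknown link costs. Let the active features have Chatterjee correlation at least a fixed $\theta$ and oscillation at most $\Lambda$, which is roughly the number of monotone pieces of the link. Suppose that $p^{o(1)}$ features depend on the response and that the two conditions of Section 4 hold. The optimal query times among the bucket indexes of Section 2.2 are as follows, up to factors $p^{o(1)}$.

| Oscillation $\Lambda\ge1$ | Index size | Optimal time per response |
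|---|---|---|
| $o(\log p)$ | $p^{1+o(1)}$ | $p^{1-\theta}$ |
| $o(\log p)$ | $p^{1+\sigma+o(1)}$, $0\le\sigma\le(1-\theta)/\theta$ | $p^{(\sqrt{1-\theta}-\sqrt{\theta\sigma})^2}$ |
| $c\log p$, any fixed $c>0$ | $p^{1+o(1)}$ | $p$ |
| $c\log p$, as $c\to\infty$ | $p^{1+\sigma}$, any fixed $\sigma>0$ | $p^{1-(1+o(1))\log(1+\sqrt\theta)/\log c}$ |

The contributions are threefold. First, below oscillation $\log p$ an unknown link costs nothing in the exponent. The first two rows are the curve that Andoni et al. (2017) found for linear correlation, with Chatterjee's coefficient in place of $R^2$. Second, this fails exactly at order $\log p$, and we find the sharp leading constant of the saving that remains for large $c$. The main new tool is a hypercontractive inequality for a response generated through a random link. Third, we give a conditional lower bound at the same threshold for arbitrary algorithms that tolerate weakly dependent inactive features.

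Several ingredients are borrowed. Gaussian filters and product keys come from Becker et al. (2016), Christiani (2017) and Andoni et al. (2017). Filters made of random tuples are used in set similarity search (Christiani and Pagh, 2017; Ahle and Knudsen, 2020). Aamand et al. (2024) obtained a logarithmically decaying saving, up to constants, for a density estimation problem with no unknown link. Our conditional bound uses the framework of Abboud et al. (2017) and a protocol of Rubinstein (2018).

Section 2 sets up the problem, Section 3 describes the method, Section 4 states the results and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Chatterjee's Rank Correlation

The rows $(x_{i1},\dots,x_{ip},y_i)$, $i\le n$, are i.i.d. copies of $(X_1,\dots,X_p,Y)$. Let $\mu$ be the law of $Y$. Put $G(t)=\mathbb P(Y\ge t)$ and $m_j(t,x)=\mathbb P(Y\ge t\mid X_j=x)$, for any fixed version of the conditional law. The coefficient of Dette et al. (2013) and Chatterjee (2021) is

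$$
\xi_j=\frac{\omega_j}{v},\qquad \omega_j=\int \operatorname{var}\{m_j(t,X_j)\}\,d\mu(t),\qquad v=\int G(1-G)\,d\mu .
$$

A continuous response has $v=1/6$. If $Y$ is a uniform random sign, then $v=1/8$ and $\xi_j=\mathbb E\{\mathbb E(Y\mid X_j)^2\}$.

The *oscillation* $\Lambda_j$ of feature $j$ is the supremum over $t$ of the total variation of $x\mapsto m_j(t,x)$. It is at most $\Lambda$ if $X_j$ takes $\Lambda$ values. The same holds if $Y=f(X_j)+\varepsilon$ with independent noise and a continuous $f$ that has $\Lambda$ monotone pieces. For fixed $\theta\in(0,1)$ and $\Lambda=\Lambda(p)\ge1$, the active set is

$$
\mathcal M=\{j:\xi_j\ge\theta,\ \Lambda_j\le\Lambda\}.
$$

A feature is *null* if it is independent of $Y$, and $s$ denotes the number of non-null features. The features may depend on each other arbitrarily.

### 2.2 The Indexed Screening Problem

An indexed procedure has two phases. The *build* phase sees only the predictor matrix. The *query* phase receives the response column and returns a set $\widehat{\mathcal M}$ without altering the index. We say that it *screens surely* if, for all large $p$,

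$$
\mathbb P\big(\mathcal M\subseteq\widehat{\mathcal M}\subseteq\{j:\xi_j>\theta/2\}\big)\ge1-p^{-2}.
$$

In the upper bounds, real arithmetic operations and random draws have unit cost.

Our unconditional lower bounds use the list-of-points model of Andoni et al. (2017). A *bucket index* is a family of pairs $(A_l,B_l)$ of subsets of $\mathbb R^n$, possibly random but independent of the data. A feature is stored in bucket $l$ if its column lies in $A_l$. The query opens bucket $l$ if the response lies in $B_l$, and it *finds* the features stored there. The size is the number of stored entries. The query cost is the number of opened buckets plus the number of entries in them, and all other computation is free.

For arbitrary algorithms we use the following conjecture. It is implied by the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Orthogonal Vectors Conjecture (OVC).** For every $\epsilon>0$ there is $c_0$ with the following property. Given two sets of $Q$ vectors in $\{0,1\}^{c_0\log Q}$, no randomized algorithm decides in time $O(Q^{2-\epsilon})$ whether a vector of the first set is orthogonal to one of the second.

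## 3 Method

### 3.1 Chatterjee's Correlation as a Projection

Given integers $K$ and $J$, let $n_0$ be the largest multiple of $K$ not exceeding $\min(n/2,\log^3p)$. For each feature, sort the first $n_0$ rows, break ties by row number, and cut them into $K$ equal *slices*. Let $t_1,\dots,t_J$ be the empirical quantiles of levels $1/J,\dots,1$ of the responses in the next $n_0$ rows.

Write $\widehat G_a$ for the mean of $\mathbb I\{y_i\ge t_a\}$ over $i\le n_0$, and $\widehat m_{jba}$ for its mean over slice $b$ of feature $j$. Define

$$
\widehat\omega_j=\frac1{JK}\sum_{a,b}(\widehat m_{jba}-\widehat G_a)^2,\qquad \widehat v=\frac1J\sum_a\widehat G_a(1-\widehat G_a),\qquad \widehat\xi_j=\frac{\widehat\omega_j}{\widehat v}.
$$

This is a sliced estimator in the spirit of Zhang et al. (2022). If $\widehat v=0$, the query returns the empty set.

Let $u$ be the $n_0\times J$ matrix with entries $\mathbb I\{y_i\ge t_a\}-\widehat G_a$, scaled to unit Frobenius norm. Let $P_j$ be the orthogonal projection onto the matrices whose columns are constant on the slices of feature $j$. Then $P_j$ has rank $KJ$, and

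$$
\widehat\xi_j=\|P_ju\|^2. \tag{1}
$$

Here $P_j$ depends only on the feature and $u$ only on the response.

### 3.2 An Index of Random Decoys

The index compares every feature with random objects that we call *decoys*. Each feature is filed under the decoys with which it happens to look associated. A response then looks up the decoys that it resembles.

A design consists of a law for the decoys, a test $\mathsf A_j$ that uses only column $j$, and one or more tests $\mathsf B$ that use only the response. It also specifies integers $L$, $N$ and $N_{\mathsf B}\le N$.

**Algorithm 1 (IndexCR-SIS)**

*Build.* Make $\lceil2^{L+2}\log p\rceil$ independent copies of the following structure.

1. Draw $L$ lists of $N$ independent decoys. A *key* is a choice of one position in each list.
2. For each $j$, find the decoys that pass $\mathsf A_j$. Store $j$ in a search tree under every key made of such decoys.

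*Query.*

1. For each copy and each test $\mathsf B$, find the decoys that pass $\mathsf B$ among the first $N_{\mathsf B}$ of each list.
2. Look up every key made of such decoys and collect the features stored there.
3. Return the collected features with $\widehat\xi_j\ge2\theta/3$.

This is a bucket index with one bucket for each key of each copy. We use two designs.

**Gaussian design, for $\Lambda=o(\log p)$.** Fix $\sigma\in[0,(1-\theta)/\theta]$ and set

$$
h=\big\lceil\min\{\log\log p,(\log p/\Lambda)^{1/4}\}\big\rceil,\qquad J=L=h,\qquad K=\lceil h\Lambda\rceil,
$$

$$
\lambda=(\log p)/L,\qquad \kappa=\sqrt\theta+\sqrt{(1-\theta)\sigma}.
$$

A decoy is an $n_0\times J$ standard Gaussian matrix $g$, and the tests are

$$
\mathsf A_j:\ \|P_jg\|\ge\sqrt{2\lambda},\qquad \mathsf B:\ \langle g,u\rangle\ge\kappa\sqrt{2\lambda}.
$$

The list length $N=N_{\mathsf B}=e^{(1+\sigma+o(1))\lambda}$ is given exactly in (3).

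**Subsample design, for $\Lambda=c\log p$.** Fix $\sigma>0$, and let $r\in(0,\sqrt\theta)$ and $\delta>0$ be the constants chosen in Section S.3. Set

$$
J=\lceil\log\log p\rceil,\qquad L=\lceil4/\min(\sigma,1)\rceil,\qquad K=\lceil\Lambda/\delta\rceil,
$$

$$
\ell=\lceil\log p/\log^3c\rceil,\qquad q=K/\ell,\qquad k=\lfloor\log p/(L\log q)\rfloor .
$$

A decoy is a sample of $k$ of the first $n_0$ rows, drawn with replacement. It passes $\mathsf A_j$ if it meets at most $\ell$ slices of feature $j$.

There is one test $\mathsf B$ for each set $E$ of the form $\{i\le n_0:y_i\ge t_a\}$ or $\{i\le n_0:y_i<t_a\}$ whose frequency $\pi=|E|/n_0$ is at least $\delta$. A decoy passes it if all its rows lie in $E$. The list lengths are

$$
N=\lceil(q/\delta)^k\rceil,\qquad N_{\mathsf B}=\Big\lceil\Big(\frac q{(1+r)\pi}\Big)^k\Big\rceil .
$$

## 4 Theoretical Analysis

The upper bounds use two conditions.

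**Condition.**

(1) $v\ge v_0$ for a known constant $v_0\in(0,1/8]$.

(2) $n/\log^2p\to\infty$ as $p\to\infty$.

Condition (1) excludes nearly constant responses. Condition (2) is weaker than the dimension condition of Ouyang et al. (2026). They allow the signal to vanish with $n$, whereas $\theta$ is fixed here. No moments are assumed, and ties are allowed. Write

$$
\tau=\tau(\theta,\sigma)=\big(\sqrt{1-\theta}-\sqrt{\theta\sigma}\big)^2 .
$$

**Theorem 1 (Sure screening below the threshold).** *Assume Conditions (1) and (2), $\Lambda=o(\log p)$, and $0\le\sigma\le(1-\theta)/\theta$. Algorithm 1 with the Gaussian design screens surely. Its expected build time and size are at most $p^{1+\sigma+o(1)}$, and its expected query time is at most $(1+s)p^{\tau+o(1)}$. For $\sigma=0$, the expected query time is also at most*

$$
p^{o(1)}\sum_{j=1}^p p^{-(\sqrt\theta-\sqrt{\xi_j})_+^2}. \tag{2}
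$$

When $s=p^{o(1)}$, a near-linear index thus gives time $p^{1-\theta+o(1)}$, and an index of size $p^{1/\theta+o(1)}$ gives time $p^{o(1)}$. The bound (2) needs no sparsity. It remains sublinear when all inactive features are weakly dependent on the response.

**Theorem 2 (Sure screening above the threshold).** *Assume Conditions (1) and (2), and fix $\sigma>0$ and $\epsilon\in(0,1)$. For every sufficiently large constant $c$ and $\Lambda=c\log p$, Algorithm 1 with the subsample design screens surely. For large $p$, its expected build time and size are at most $p^{1+\sigma}$, and its expected query time is at most*

$$
p^{\,1-(1-\epsilon)\log(1+\sqrt\theta)/\log c}+sp^{\sigma}.
$$

Since $\sigma$ can be taken small, the second term is negligible when $s=p^{o(1)}$.

The next theorem shows that both exponents are optimal among bucket indexes. Let $\mathcal P(\theta,\Lambda)$ be the class of laws under which $Y$ is a uniform sign, the features are i.i.d., one feature is active, and the others are null.

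**Theorem 3 (Optimality among bucket indexes).** *Let $n$ be arbitrary and $M\ge1$. Suppose that, under every law in $\mathcal P(\theta,\Lambda)$, a bucket index has expected size at most $pM$, has expected query cost at most $T$, and finds the active feature with probability at least $1/2$.*

*(a) If $M\le p^{\sigma+o(1)}$ with $0\le\sigma\le(1-\theta)/\theta$, then $T\ge p^{\tau-o(1)}$.*

*(b) If $\Lambda\ge c\log p$ for a constant $c>0$ and $M=p^{o(1)}$, then $T\ge p^{1-o(1)}$.*

*(c) Fix $\sigma,\epsilon>0$. If $c$ is a sufficiently large constant, $\Lambda\ge c\log p$ and $M\le p^\sigma$, then for large $p$,*

$$
T\ge p^{\,1-(1+\epsilon)\log(1+\sqrt\theta)/\log c}.
$$

Part (a) is essentially the bound of Andoni et al. (2017), and we include its short proof. Parts (b) and (c) measure the price of being model-free. In their hard instances, knowledge of the link $f$ would let us apply Theorem 1 to the binary features $f(X_j)$ and recover the exponent $1-\theta$.

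The last theorem places no restriction on the form of the algorithm.

**Theorem 4 (A barrier for all algorithms).** *Assume OVC. For all $C\ge1$ and $\epsilon,\delta\in(0,1)$ there is a constant $c$ such that the following holds. Consider the laws under which $Y$ is a uniform sign and each feature takes at most $c\log p$ values. However many rows are available, no randomized procedure with build time $p^C$ has both of the following properties for all such laws and all large $p$.*

*(i) Each feature with $\xi_j=1$ is returned with probability at least $2/3$.*

*(ii) If $\max_j\xi_j\le\delta$, the query stops within $p^{1-\epsilon}$ steps with probability at least $2/3$.*

The order $\log p$ is exact here too. For fixed $c$, take $n'=\lceil C'\log p\rceil$ rows. For each of the polynomially many sign vectors on these rows, tabulate the features of which it is a function. A feature with $\xi_j=1$ is almost surely listed. If all $\xi_j\le\delta$, a given sign-valued function of a given feature equals $Y$ with probability at most $(1+\sqrt\delta)/2$. The list is then nonempty with probability at most $p\,2^{c\log p}\{(1+\sqrt\delta)/2\}^{n'}$, which tends to zero for large $C'$. Under OVC, therefore, polynomial preprocessing can save a power of $p$ when features take $O(\log p)$ values, and cannot for any bound of larger order.

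## 5 Conclusion

Once the predictors are indexed, model-free screening need not visit every feature. For a fixed signal strength, sparse dependence and oscillation $o(\log p)$, Chatterjee's coefficient is the exponent saved by a near-linear index. For bucket indexes this saving is optimal in the worst case, and it disappears at oscillation of order $\log p$.

The results are asymptotic. The $o(1)$ terms decay slowly, and no claim is made about speed at present data sizes. The exact exponent for moderate $c$ and superlinear index size remains open. Theorem 3 does not cover data-dependent indexes, or methods that process many responses together by fast matrix multiplication (Valiant, 2015).

## Supplementary Material

### S.1 Two Lemmas for the Upper Bounds

Put $\eta=(\log^2p/n_0)^{1/4}$ and $\eta_p=9\eta+2/J$. In both designs $K=O(\log p)$ and $J\to\infty$, so $\eta_p\to0$.

**Lemma 1.** *There is an event $\mathcal E$, whose complement has probability smaller than every power of $1/p$, on which $|\widehat v-v|\le\eta_p$ and, for all $j$,*

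$$
\omega_j-\Lambda_j/K-\eta_p\le\widehat\omega_j\le\omega_j+\eta_p .
$$

*On $\mathcal E$, every null feature satisfies $|\widehat m_{jba}-\widehat G_a|\le\eta_p$ for all $a,b$.*

*Proof.* Condition on the thresholds, which are independent of the first $n_0$ rows. Let $\bar m_{jba}$ be the mean of $m_j(t_a,x_{ij})$ over slice $b$. Given column $j$, Hoeffding's inequality yields $|\widehat m_{jba}-\bar m_{jba}|\le\eta$ except with probability $2e^{-2\eta^2n_0/K}$. It also puts each of the means of $m_j(t_a,x_{ij})$ and its square over $i\le n_0$ within $\eta$ of its expectation, except with probability $2e^{-2\eta^2n_0}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical law of $t_1,\dots,t_J$ is within $\eta+1/J$ of $\mu$ on all half-lines, except with probability $2e^{-2\eta^2n_0}$. Let $\mathcal E$ be the intersection of all these events. A union bound gives the probability claim, because $\eta^2n_0/K\gg\log p$.

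Let $o_b\le1$ be the range of $m_j(t_a,x_{ij})$ on slice $b$. The slices are ordered, so $\sum_bo_b\le\Lambda_j$. The variance within slice $b$ is at most $o_b$. Hence, on $\mathcal E$,

$$
-\Lambda_j/K-3\eta\le\frac1K\sum_b\widehat m_{jba}^2-\mathbb E\,m_j(t_a,X_j)^2\le3\eta,\qquad|\widehat G_a-G(t_a)|\le2\eta .
$$

The functions $\mathbb E\,m_j(t,X_j)^2$, $G(t)$ and $G(t)^2$ are monotone in $t$ with values in $[0,1]$. Their averages over the thresholds are therefore within $\eta+1/J$ of their $\mu$-integrals. Since $\widehat\omega_j=J^{-1}\sum_a(K^{-1}\sum_b\widehat m_{jba}^2-\widehat G_a^2)$, the bounds on $\widehat\omega_j$ and $\widehat v$ follow. For a null feature $\bar m_{jba}=G(t_a)$, which gives the last claim. ∎

On $\mathcal E$ we have $\widehat\xi_j\le\xi_j+o(1)$ uniformly in $j$. Thus Algorithm 1 returns no feature with $\xi_j\le\theta/2$.

Now fix the data and a test $\mathsf B$. Let $\alpha_j$, $\beta$ and $\gamma_j$ be the probabilities that a decoy passes $\mathsf A_j$, passes $\mathsf B$, and passes both.

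**Lemma 2.** *Up to factors $p^{o(1)}$, the expected build time and size are at most $pN+\sum_j(N\alpha_j)^L$, and the expected query time spent on $\mathsf B$ is at most*

$$
N+(N_{\mathsf B}\beta)^L+\sum_j(N_{\mathsf B}\gamma_j)^L .
$$

*If $N_{\mathsf B}\gamma_j\ge1$, then feature $j$ is collected with probability at least $1-p^{-4}$.*

*Proof.* The lists are independent. In one copy, the expected numbers of keys holding $j$, of opened keys, and of opened keys holding $j$ are therefore $(N\alpha_j)^L$, $(N_{\mathsf B}\beta)^L$ and $(N_{\mathsf B}\gamma_j)^L$. The stored and opened keys form Cartesian products, so they can be enumerated directly. The number of copies is $p^{o(1)}$, as is the cost of each test, tree operation and evaluation of $\widehat\xi_j$.

If $N_{\mathsf B}\gamma_j\ge1$, each list supplies a decoy passing both tests with probability at least $1-e^{-1}>1/2$. One copy then collects $j$ with probability at least $2^{-L}$. All copies fail with probability at most $e^{-4\log p}$. ∎

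Both designs have polynomial cost on any data, so the complement of $\mathcal E$ adds $o(1)$ to the expected times. We work on $\mathcal E$ in the next two proofs. For sure screening, it suffices to show that every $j\in\mathcal M$ has $\widehat\xi_j\ge2\theta/3$ and $N_{\mathsf B}\gamma_j\ge1$ for some $\mathsf B$.

### S.2 Proof of Theorem 1

*Active features.* By Lemma 1, for large $p$ every $j\in\mathcal M$ has

$$
\widehat\xi_j\ge\theta_p:=\theta-2(1/h+2\eta_p)/v_0=\theta-o(1).
$$

Let $w=P_ju/\|P_ju\|$, so that $\|P_jg\|\ge\langle g,w\rangle$. By (1), the standard normal variables $\langle g,w\rangle$ and $\langle g,u\rangle$ have correlation at least $\sqrt{\theta_p}$. Bivariate normal orthant probabilities increase with the correlation (Slepian's inequality), so we may replace the pair by $Z_1$ and $\sqrt{\theta_p}Z_1+\sqrt{1-\theta_p}Z_2$, with $Z_1,Z_2$ independent standard normal. Writing $\bar\Phi$ for the normal tail, we get $\gamma_j\ge\gamma_*$, where we define

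$$
\gamma_*=\bar\Phi(\sqrt{2\lambda})\,\bar\Phi\Big(\sqrt{2\lambda}\,\frac{\kappa-\sqrt{\theta_p}}{\sqrt{1-\theta_p}}\Big),\qquad N=\lceil1/\gamma_*\rceil . \tag{3}
$$

This proves sure screening. Since $(\kappa-\sqrt\theta)^2=(1-\theta)\sigma$, we have $N^L=p^{1+\sigma+o(1)}$ and $N=p^{o(1)}$.

*Stored and opened keys.* Let $D=KJ$. Then $DL=O(h^3\Lambda)=o(\log p)$, so $D=o(\lambda)$. The Chernoff bound $\mathbb P(\chi_d^2\ge x)\le(ex/d)^{d/2}e^{-x/2}$ for $x\ge d$ gives

$$
\mathbb P(\chi^2_{D+1}\ge2\lambda z)\le e^{-\lambda(z-o(1))} \tag{4}
$$

uniformly for bounded $z\ge1$. Hence $(N\alpha_j)^L\le p^{\sigma+o(1)}$, which proves the build bounds. Also $\beta\le e^{-\lambda\kappa^2}$ and $1+\sigma-\kappa^2=\tau$, so $(N\beta)^L\le p^{\tau+o(1)}$.

*Weak features.* Suppose $\rho:=\|P_ju\|\le\sqrt\theta$. Put $W=\|P_jg\|$ and $Z=\langle g,u-P_ju\rangle/\sqrt{1-\rho^2}$, so that $W^2+Z^2\sim\chi^2_{D+1}$. A decoy that passes both tests satisfies

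$$
W\ge\sqrt{2\lambda},\qquad \rho W+\sqrt{1-\rho^2}\,Z\ge\kappa\sqrt{2\lambda}.
$$

Since $\sqrt\theta\le\kappa\le1/\sqrt\theta$, the weights $1-\rho\kappa$ and $\kappa-\rho$ are nonnegative. Adding the two inequalities with these weights gives

$$
(1-\rho^2)W+(\kappa-\rho)\sqrt{1-\rho^2}\,Z\ge\{1-\rho^2+(\kappa-\rho)^2\}\sqrt{2\lambda}.
$$

By the Cauchy–Schwarz inequality, $W^2+Z^2\ge2\lambda\{1+(\kappa-\rho)^2/(1-\rho^2)\}$. So (4) implies

$$
(N\gamma_j)^L\le p^{\sigma-(\kappa-\rho)^2+o(1)}. \tag{5}
$$

A null feature has $\rho=o(1)$ and contributes at most $p^{\tau-1+o(1)}$. Any other feature contributes at most $(N\beta)^L$. This proves the first query bound.

For $\sigma=0$ we have $\kappa=\sqrt\theta$. Use (5) when $\rho\le\sqrt\theta$, and $(N\gamma_j)^L\le(N\alpha_j)^L\le p^{o(1)}$ otherwise. Since $\rho\le\sqrt{\xi_j}+o(1)$, the features together contribute at most (2). The sum in (2) is at least $p^{1-\theta}$, so it also covers the opened keys. ∎

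### S.3 Proof of Theorem 2

Choose $r>0$ with $2\theta/3\le r^2<\theta$ and $\log(1+r)\ge(1-\epsilon/2)\log(1+\sqrt\theta)$. Put $\delta=(\theta-r^2)v_0/10$. By Lemma 1, for large $p$ every $j\in\mathcal M$ has

$$
\widehat\omega_j\ge\theta v-\delta-\eta_p>r^2\widehat v+8\delta . \tag{6}
$$

In particular $\widehat\xi_j\ge2\theta/3$.

*Active features.* We claim that, for each $j\in\mathcal M$, some tested set $E$ of frequency $\pi$ has frequency at least $(1+r)\pi$ in at least $\delta K$ slices. Suppose not. Fix $a$ and put $\Delta_b=\widehat m_{jba}-\widehat G_a$.

If $\widehat G_a\notin[\delta,1-\delta]$, then $K^{-1}\sum_b\Delta_b^2\le\widehat G_a(1-\widehat G_a)\le\delta$. Otherwise both sets defined by $t_a$ are tested, and all but $2\delta K$ slices satisfy $-r(1-\widehat G_a)<\Delta_b<r\widehat G_a$. The product

$$
(\Delta_b-r\widehat G_a)\{\Delta_b+r(1-\widehat G_a)\}
$$

is negative on those slices and at most $4$ on the rest. Averaging over $b$ and using $\sum_b\Delta_b=0$, we obtain in both cases

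$$
K^{-1}\sum_b\Delta_b^2\le r^2\widehat G_a(1-\widehat G_a)+8\delta .
$$

Averaging over $a$ contradicts (6), which proves the claim.

Since $\ell\le\delta K$, we can pick $\ell$ of these slices. A random row lies in one of them and in $E$ with probability at least $(1+r)\pi/q$. Hence $N_{\mathsf B}\gamma_j\ge1$, and sure screening follows.

*Costs.* Below, the constants in $O(\cdot)$ do not depend on $c$, and $p$ is large given $c$. As $p\to\infty$, $q$ tends to $c\log^3c/\delta$, so $\log q=\log c+O(\log\log c)$. We have

$$
q^{kL}=p^{1-o(1)},\qquad \binom K\ell^L\le(eq)^{\ell L}=p^{O(1/\log^2c)} .
$$

A union bound over sets of $\ell$ slices gives $\alpha_j\le\binom K\ell q^{-k}$. Therefore

$$
(N\alpha_j)^L\le2^L\binom K\ell^L\delta^{-kL}=p^{O(1/\log c)},\qquad N\le p^{(1+O(1/\log c))/L}.
$$

For large $c$, both quantities are at most $p^{\min(\sigma,1)/2}$. This proves the build bounds and bounds the cost of the non-null features by $sp^\sigma$.

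Each of the at most $2J$ tests has $\beta=\pi^k$, so

$$
(N_{\mathsf B}\beta)^L\le2^L\{q/(1+r)\}^{kL}\le p^{1-\log(1+r)/\log q+o(1)}.
$$

For a null feature, Lemma 1 gives $\gamma_j\le\binom K\ell\{(\pi+\eta_p)/q\}^k$. Since $(1+\eta_p/\delta)^{kL}=p^{o(1)}$,

$$
(N_{\mathsf B}\gamma_j)^L\le p^{-\log(1+r)/\log q+O(1/\log^2c)}.
$$

Summing over the null features and taking $c$ large completes the proof. ∎

### S.4 Proof of Theorem 3

We use the two-function hypercontractivity theorem (O'Donnell, 2014, Chapters 9 and 10). Let $U,U'\in\{\pm1\}^n$ have i.i.d. coordinate pairs with uniform marginals and correlation $\varrho$. If $z,z'\ge0$ and $0\le\varrho\le\sqrt{zz'}\le1$, then for all real functions $\phi,\psi$,

$$
\mathbb E\,\phi(U)\psi(U')\le\|\phi\|_{1+z'}\|\psi\|_{1+z}. \tag{7}
$$

*The hard laws.* Let the features be independent and uniform on $\{\pm1,\dots,\pm H\}$. For an odd function $f$ from this set to $\{\pm1\}$, put $Y=f(X_1)\varepsilon$, where $\varepsilon$ is an independent sign with mean $\rho=\sqrt\theta$. Then $Y$ is uniform, $\xi_1=\theta$ and $\Lambda_1\le2H-1$. The law belongs to $\mathcal P(\theta,\Lambda)$ if $2H-1\le\Lambda$.

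The hypotheses of the theorem survive averaging over $f$. Write $\mathbf X$ for the first column and $\mathbf Y$ for the response column. Put $P(A)=\mathbb P(\mathbf X\in A)$ and $P(B)=\mathbb P(\mathbf Y\in B)$. Neither depends on $f$.

**Lemma 3.** *Let $a,b\in(0,1)$ with $a+b\ge1$, and let $0\le\zeta\le1/(4M)$. Suppose that, for some distribution of $f$ and all $A,B$,*

$$
\mathbb P(\mathbf X\in A,\mathbf Y\in B)\le P(A)^aP(B)^b+\zeta P(A). \tag{8}
$$

*Then $T\ge\frac12\,4^{-1/b}\,p^{1-(1-a)/b}M^{1-1/b}$.*

*Proof.* All columns have the same law, and $p-1$ of them are independent of $\mathbf Y$. Taking expectations over the index,

$$
\mathbb E\sum_lP(A_l)\le M,\qquad \mathbb E\sum_lP(B_l)\{1+pP(A_l)\}\le2T .
$$

Put $x=1-(1-a)/b\in[0,1]$. Then $a=1-b+bx$ and $P(A)^x\le p^{-x}\{1+pP(A)\}$. Sum (8) over the buckets. The left side totals at least $1/2$, and the last term totals at most $1/4$. Hölder's inequality now gives

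$$
\tfrac14\le\mathbb E\sum_lP(A_l)^{1-b}\{P(A_l)^xP(B_l)\}^b\le M^{1-b}(2p^{-x}T)^b .
$$

Rearranging proves the lemma. ∎

*Proof of (a).* Take $H=1$ and $f(x)=x$. By (7), inequality (8) holds with $\zeta=0$, $a=z/(z+\theta)$ and $b=1/(1+z)$, for any $z>0$. Lemma 3 gives

$$
\frac{\log T}{\log p}\ge\frac{(1-\theta)z}{z+\theta}-\sigma z-o(1).
$$

For $0<\sigma<(1-\theta)/\theta$, the choice $z=\sqrt{\theta(1-\theta)/\sigma}-\theta$ makes the right side $\tau-o(1)$. For the two endpoints, let $z\to\infty$ and $z\to0$ respectively. ∎

When $f$ is random, the rows are no longer independent and (7) does not apply directly. The next lemma replaces it. The idea is that responses generated from one column through several independent links are nearly independent within each row.

**Lemma 4 (Hypercontractivity for a random link).** *Let $f(1),\dots,f(H)$ be independent uniform signs. For every $n$ and every integer $d\ge2$, inequality (8) holds with*

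$$
a=1-\frac1d,\qquad b=(1+d^{-3})^{-d},\qquad \zeta=4\exp\Big\{-\frac H{3d^7(1+\rho)^d}\Big\}.
$$

*Proof.* Put $\varrho=d^{-3}$. Draw independent links $f_1,\dots,f_d$, and generate $\mathbf Y^1,\dots,\mathbf Y^d$ from the same $\mathbf X$ with independent noise. Given the links, the rows of $(\mathbf Y^1,\dots,\mathbf Y^d)$ are i.i.d. Their law $\nu$ on $\{\pm1\}^d$ satisfies

$$
2^d\nu(y)=\frac1H\sum_{x=1}^H\frac12\Big\{\prod_{i=1}^d(1+\rho f_i(x)y_i)+\prod_{i=1}^d(1-\rho f_i(x)y_i)\Big\}.
$$

As functions of the links, the $H$ summands are independent, have mean one and lie in $[0,(1+\rho)^d]$. Call the links *good* if $|2^d\nu(y)-1|\le\varrho$ for all $y$. By the multiplicative Chernoff bound, they fail to be good with probability at most

$$
2^{d+1}\exp\{-H\varrho^2/(3(1+\rho)^d)\}\le\zeta^d .
$$

Fix good links, and let $F_i$ be the conditional probability that $\mathbf Y^1,\dots,\mathbf Y^i$ all lie in $B$, with $F_0=1$. Every marginal of $\nu$ has density in $[1-\varrho,1+\varrho]$ with respect to the uniform law. Hence $e_i=\mathbb E_\nu(y_i\mid y_1,\dots,y_{i-1})$ lies in $[-\varrho,\varrho]$. It has mean zero because $f_i$ is odd.

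We may therefore generate $y_i$ from $y_1,\dots,y_{i-1}$ in two steps. First draw a sign with conditional mean $e_i/\varrho$. Then multiply it by an independent sign with mean $\varrho$. Do this independently in all rows, and let $U$ be the vector of first-step signs. Then $U$ is uniform, $\mathbf Y^i$ is $\varrho$-correlated with $U$, and $\mathbf Y^i$ is independent of $\mathbf Y^1,\dots,\mathbf Y^{i-1}$ given $U$.

Apply (7) with $z=z'=\varrho$, $\psi=\mathbb I_B$ and $\phi(U)=\mathbb P(\mathbf Y^1,\dots,\mathbf Y^{i-1}\in B\mid U)$. Since $0\le\phi\le1$,

$$
F_i\le\{F_{i-1}P(B)\}^{1/(1+\varrho)} .
$$

By induction, $F_d\le P(B)^{\sum_{i=1}^d(1+\varrho)^{-i}}\le P(B)^{db}$.

Now average over the links, and let $\Psi(\mathbf X)$ be the conditional probability, given $\mathbf X$, that the links are good and all $\mathbf Y^i$ lie in $B$. We have shown that $\mathbb E\Psi\le P(B)^{db}$. Given $\mathbf X$ alone, the $\mathbf Y^i$ are independent copies of $\mathbf Y$, so

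$$
\mathbb P(\mathbf Y\in B\mid\mathbf X)^d\le\Psi(\mathbf X)+\zeta^d .
$$

Thus $\mathbb P(\mathbf Y\in B\mid\mathbf X)\le\Psi^{1/d}+\zeta$. Integrating over $\{\mathbf X\in A\}$ and applying Hölder's inequality gives (8). ∎

*Proof of (b) and (c).* Take $H=\lfloor\Lambda/2\rfloor$. In Lemma 4 we have $1/b\le1+2/d^2$, and so $a+b\ge1$. Lemmas 3 and 4 yield the nonasymptotic bound

$$
T\ge\tfrac1{32}\,p^{1-1/d}(pM)^{-2/d^2}\qquad\text{whenever}\qquad H\ge3d^7(1+\sqrt\theta)^d\log(16M). \tag{9}
$$

In case (b), the condition in (9) holds for every fixed $d$ and all large $p$. Since $d$ is arbitrary, (b) follows.

In case (c), take

$$
d=\Big\lceil\frac{\log c}{(1+\epsilon/2)\log(1+\sqrt\theta)}\Big\rceil .
$$

Then $d^7(1+\sqrt\theta)^d=o(c)$ as $c\to\infty$, so the condition holds for large $c$ and $p$. The exponent of $p$ in (9) is at least

$$
1-(1+\epsilon/2)\frac{\log(1+\sqrt\theta)}{\log c}-O\Big(\frac1{\log^2c}\Big),
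$$

which proves (c). ∎

### S.5 Proof of Theorem 4

We use Theorem 3.1 of Rubinstein (2018). Alice and Bob hold $a,b\in\{0,1\}^m$. For every $t\in[2,m]$ there is a polynomial-time protocol of the following form. Alice receives a proof of $O(m\log t/t)$ bits, the players toss $O(\log m)$ shared coins, Bob sends $O(t\log t)$ bits, and Alice accepts or rejects. If $a\perp b$, some proof is always accepted. Otherwise every proof is accepted with probability at most $1/2$.

Take $c_0$ from OVC with $\epsilon/(5C)$ in place of $\epsilon$. Consider an instance with $Q$ vectors in each set and $m=c_0\log Q$, and put $\gamma=\epsilon/(4C)$. Choose a constant $t$ so that there are at most $Q^\gamma$ proofs. Repeat the coin tosses and Bob's message a constant number of times to reduce $1/2$ to $\delta/2$. Bob's combined message then lies in a set $\Sigma$ of constant size.

As in Newman (1991), draw $R=\lceil8\delta^{-2}\log Q\rceil$ coin sequences. By Hoeffding's inequality and a union bound, with probability at least $1-1/Q$ every nonorthogonal pair is accepted, under every proof, on at most $\delta R$ of them. Assume this event.

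*The law of a row.* Draw $i$ uniformly from $\{1,\dots,R\}$, and independently draw a uniformly random function $w:\Sigma\to\{\pm1\}$. For a vector $a$ and a proof $z$, let $S(a,z,i)\subseteq\Sigma$ be the set of messages that Alice accepts under coin sequence $i$. Let $\operatorname{msg}(b,i)$ be Bob's message. Define features and responses by

$$
X_{a,z}=\big(i,\ w|_{S(a,z,i)}\big),\qquad Y_b=w(\operatorname{msg}(b,i)).
$$

Each $Y_b$ is a uniform sign. Each feature takes at most $R2^{|\Sigma|}$ values, which we encode as integers.

If Alice accepts under $i$, then $X_{a,z}$ determines $Y_b$. Otherwise $Y_b$ is uniform given $X_{a,z}$. The coefficient $\mathbb E\{\mathbb E(Y_b\mid X_{a,z})^2\}$ is therefore the fraction of coin sequences on which she accepts. It equals one for some $z$ if $a\perp b$, and it is at most $\delta$ for all $z$ otherwise.

*The reduction.* Split the features into groups of size $p=\lceil Q^{1/(2C)}\rceil$, padding the last group with constants. Then $R2^{|\Sigma|}\le c\log p$ for a constant $c=c(C,\epsilon,\delta)$. Suppose that a procedure satisfies (i) and (ii) for this $c$.

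For each group, build $O(\log Q)$ indexes on independent samples. A row is generated and recorded only when it is first read, so the number of available rows plays no role. Query every index with every $Y_b$, and interrupt it after $p^{1-\epsilon}$ steps. A query votes yes if it is interrupted or returns some $X_{a,z}$ with $a\perp b$. Declare that an orthogonal pair exists if a majority votes yes for some group and some $b$.

If an orthogonal pair exists, then by (i) each vote for the corresponding group and response is yes with probability at least $2/3$. If none exists, then by (ii) every vote is yes with probability at most $1/3$. Hoeffding's inequality and a union bound show that the answer is correct with probability $1-o(1)$.

Up to logarithmic factors, the running time is

$$
\frac{Q^{1+\gamma}}p\big(p^C+Qp^{1-\epsilon}\big)=O\big(Q^{7/4}+Q^{2-\epsilon/(4C)}\big).
$$

Including those factors, it is $O(Q^{2-\epsilon/(5C)})$, which contradicts OVC. ∎

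## References

Aamand, A., A. Andoni, J. Y. Chen, P. Indyk, S. Narayanan, S. Silwal, and H. Xu (2024). Statistical-computational trade-offs for density estimation. arXiv:2410.23087.

Abboud, A., A. Rubinstein, and R. Williams (2017). Distributed PCP theorems for hardness of approximation in P. In *FOCS*.

Ahle, T. D. and J. B. T. Knudsen (2020). Subsets and supermajorities: Optimal hashing-based set similarity search. In *FOCS*, pp. 728–739.

Andoni, A., T. Laarhoven, I. Razenshteyn, and E. Waingarten (2017). Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, pp. 47–66.

Basri, R., T. Hassner, and L. Zelnik-Manor (2011). Approximate nearest subspace search. *IEEE Transactions on Pattern Analysis and Machine Intelligence 33*(2), 266–278.

Becker, A., L. Ducas, N. Gama, and T. Laarhoven (2016). New directions in nearest neighbor searching with applications to lattice sieving. In *SODA*.

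Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association 116*(536), 2009–2022.

Chen, S., H. Peng, and M. Zhou (2026). Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. arXiv:2603.27085.

Christiani, T. (2017). A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In *SODA*.

Christiani, T. and R. Pagh (2017). Set similarity search beyond MinHash. In *STOC*, pp. 1094–1107.

Dette, H., K. F. Siburg, and P. A. Stoimenov (2013). A copula-based non-parametric measure of regression dependence. *Scandinavian Journal of Statistics 40*(1), 21–41.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society Series B 70*(5), 849–911.

Li, R., W. Zhong, and L. Zhu (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association 107*(499), 1129–1139.

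Liu, R., T. Wu, and B. Mozafari (2019). A bandit approach to maximum inner product search. In *AAAI*, pp. 4376–4383.

Newman, I. (1991). Private vs. common random bits in communication complexity. *Information Processing Letters 39*(2), 67–71.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Ouyang, X., M. Li, J. Yu, and C. Meng (2026). Efficient method for large-sample model-free feature screening via multi-armed bandits. Research Square, doi:10.21203/rs.3.rs-8766750/v1.

Rubinstein, A. (2018). Hardness of approximate nearest neighbor search. In *STOC*. arXiv:1803.00904.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM 62*(2).

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science 348*, 357–365.

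Zhang, Y., C. Chen, and L. Zhu (2022). Sliced independence test. *Statistica Sinica 32*.

Zhu, L.-P., L. Li, R. Li, and L.-X. Zhu (2011). Model-free feature screening for ultrahigh-dimensional data. *Journal of the American Statistical Association 106*(496), 1464–1475.
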